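# Fourier based direct plug-in bandwidth selectors: optimal speed of convergence to the efficient normal law and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the relative error of a kernel density bandwidth selector, standardized by the Fan–Marron constant, can approach the normal law in Kolmogorov distance. The kernel is a bounded symmetric density with a finite fourth moment. The distance is maximized over a sufficiently large $L_2$-Besov ball of densities of smoothness $s>17/4$ on the real line, with $\int (f'')^2$ and the limit variance bounded away from zero. The best order over all selectors is $n^{-\min\{2/5,\,(4s-17)/(4s+10)\}}$, and no selector attains it at two different values of $s\le 35/4$. We construct a family of direct plug-in selectors, each efficient for every $s>17/4$, which achieves the best possible trade-off between different values of $s$.

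KEYWORDS: Bandwidth selection, kernel density estimation, direct plug-in method, Berry–Esseen bound, adaptation.

AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62G20, 60F05.

# 1 Introduction

Given independent observations $X_1,\ldots,X_n$ from a density $f$ on $\mathbb R$, consider the kernel estimator
$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
Write $k_0=\int K^2$, $k_j=\int u^jK(u)du$ for $j\geq 1$, and $\theta_r=\|f^{(r)}\|_2^2$. Throughout the paper $K$ is a bounded symmetric density with $k_4<\infty$. The target of bandwidth selection is the minimizer $h_0$ of $M(h)=\mathrm E\|f_n-f\|_2^2$, and a selector is any sequence of statistics $\hat h=\hat h(X_1,\ldots,X_n)$.

Hall and Marron (1991) showed that the relative error $\hat h/h_0-1$ cannot be of smaller order than $n^{-1/2}$ in the minimax sense, and Fan and Marron (1992) found the best constant. A selector is called efficient at $f$ if
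$$\sqrt n\Big(\frac{\hat h}{h_0}-1\Big)\xrightarrow{d}N(0,\sigma^2(f)),\qquad \sigma^2(f)=\frac{4\,\mathrm{Var}f^{(4)}(X_1)}{25\,\theta_2^2}.\tag{1}$$
Root-$n$ selectors were constructed by Hall et al. (1991), Chiu (1991), Jones et al. (1991) and Wu (1997), among others. Our starting point is Theorem 1 of Tenreiro (2011), which proves (1) for a Fourier series plug-in selector with a random number of terms. That theorem assumes five moments for $K$, and Hölder smoothness $s>9/2$ and support in a known compact interval for $f$. Tenreiro (2020) gives a Hermite series version on the line. The smoothness threshold for root-$n$ estimation of $\theta_2$ is $17/4$ (Bickel and Ritov 1988). Quadratic functionals can also be estimated efficiently without knowing the smoothness; see Wu (1995), Efromovich and Low (1996), Laurent (2005) and Giné and Nickl (2008).

These results give no speed of convergence in (1). Edgeworth expansions are available for some related statistics, such as averaged derivative estimators (Nishiyama and Robinson 2000, Cattaneo et al. 2023) and $f_n(x)$ with a plug-in bandwidth (Imai and Nishiyama 2022), but they describe particular procedures. We study
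$$\Delta_n(\hat h,f)=\sup_{x\in\mathbb R}\Big|\mathrm P_f\Big(\sqrt n\big(\hat h/h_0-1\big)\le\sigma(f)x\Big)-\Phi(x)\Big|$$
for all selectors at once, where $\Phi$ is the standard normal distribution function. We take the worst case over a sufficiently large Besov ball of smoothness $s>17/4$, with $\theta_2$ and $\sigma(f)$ bounded away from zero and no condition on the support. We prove the following.

- The smallest possible order of $\Delta_n$ is $n^{-\beta(s)}$, where
$$\beta(s)=\min\Big\{\frac25,\ \frac{4s-17}{4s+10}\Big\}.$$
- This order cannot be attained adaptively. For selectors that attain it at one smoothness, we find the best order at every other smoothness, logarithmic factors included. Between two values in $(17/4,35/4]$ the loss is a power of $n$.
- These bounds are attained by an explicit one-parameter family of direct plug-in selectors, each efficient for all $s>17/4$. For any selector, one member of the family has an exponent of convergence at least as good at every such $s$.

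To our knowledge, both the upper and the lower bounds are new.

Section 2 introduces the selectors and proves their efficiency for a general random cut-off frequency. Section 3 gives a data-driven cut-off and its Berry–Esseen bound. Section 4 compares the resulting selectors with all others. The proofs are in Section 5.

# 2 Fourier based plug-in bandwidth selectors

Let $\phi$ and $\kappa$ be the characteristic functions of $f$ and $K$. For $s>17/4$ and $R\ge1$, let $\mathcal F(s,R)$ be the set of densities such that
$$\frac1{2\pi}\int_{|t|>\Lambda}|\phi(t)|^2dt\le R(1+\Lambda)^{-2s}\quad\text{for all }\Lambda\ge0,\tag{2}$$
$\theta_2\ge1/R$ and $\sigma(f)\ge1/R$. Condition (2) defines a ball of the Besov space $B^s_{2,\infty}$. This space contains the Sobolev space $H^s$ and all compactly supported densities of Hölder smoothness $s$.

Every density in $B^s_{2,\infty}$ belongs to some $\mathcal F(s,R)$. Clearly $\theta_2>0$. If $\sigma(f)$ were zero, $f^{(4)}$ would equal $\theta_2$ almost everywhere on $\{f>0\}$, and it vanishes almost everywhere on $\{f=0\}$. Then $f''$ would be convex and square integrable, hence zero, which is impossible.

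By Parseval's identity,
$$M(h)=\frac{k_0}{nh}+\frac1{2\pi}\int\Big\{(1-\kappa(ht))^2-\frac{\kappa(ht)^2}n\Big\}|\phi(t)|^2dt.\tag{3}$$
The equation $M'(h_0)=0$ can be written as
$$h_0=\Big(\frac{k_0}{nQ(h_0)}\Big)^{1/5},\qquad Q(h)=\frac1{2\pi}\int w_h(t)|\phi(t)|^2dt,\tag{4}$$
where
$$w_h(t)=-2h^{-3}\,t\,\kappa'(ht)\{1-(1-1/n)\kappa(ht)\}.$$
For large $n$, $h_0$ exists and is unique for every $f\in\mathcal F(s,R)$ (Lemma 1).

With $\tilde\phi$ the sample characteristic function, $\hat c(t)=(n|\tilde\phi(t)|^2-1)/(n-1)$ is unbiased for $|\phi(t)|^2$. For a cut-off frequency $\Lambda>0$ put
$$\hat\theta_{2,\Lambda}=\frac1{2\pi}\int_{-\Lambda}^\Lambda t^4\hat c(t)dt,\qquad \hat Q_\Lambda(h)=\frac1{2\pi}\int_{-\Lambda}^\Lambda w_h(t)\hat c(t)dt.$$
Estimators of this type are due to Chiu (1991). The Fourier series estimators used by Tenreiro (2011) are Riemann sums of such integrals. We start from the usual plug-in bandwidth and substitute it twice into (4):
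$$\hat h^{(1)}=\Big(\frac{k_0}{nk_2^2\hat\theta_{2,\Lambda}}\Big)^{1/5},\qquad \hat h^{(j+1)}=\Big(\frac{k_0}{n\hat Q_\Lambda(\hat h^{(j)})}\Big)^{1/5},\qquad \hat h(\Lambda)=\hat h^{(3)}.$$
If one of the denominators is not positive, we set $\hat h(\Lambda)=n^{-1/5}$.

**Theorem 1.** *Let $K$ be a bounded symmetric density with $k_4<\infty$, and let $f\in\mathcal F(s,R)$ with $s>17/4$. Let $\hat\Lambda$ be a random positive integer such that $\mathrm P(C_1n^{\xi_1}\le\hat\Lambda\le C_2n^{\xi_2})\to1$, where $C_1,C_2>0$ and*
$$\frac1{4(s-2)}<\xi_1\le\xi_2<\frac19.$$
*Then $\hat h(\hat\Lambda)$ satisfies (1).*

*Remark* 1. This is the limit law of Tenreiro (2011, Theorem 1b) for a modified selector. It needs four kernel moments instead of five, $s>17/4$ instead of $s>9/2$, $\xi_2<1/9$ instead of $\xi_2<1/10$, and no support condition. The value $17/4$ is the known threshold for $\theta_2$. Our main results are Theorems 2 and 3.

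*Remark* 2. The usual two-term approximation of $h_0$, which involves only $\theta_2$ and $\theta_3$, omits a term $2k_2\theta_1/(nh^2)$ in the expansion of $Q(h)$. This term has order $n^{-3/5}$, which is $n^{-1/10}$ on the scale of (1). That is why we work with the exact equation (4).

# 3 The automatic choice of $\Lambda$

Fix $\xi\in[1/15,1/9)$. Let $\Lambda_j=2^jn^\xi$ for $j\ge0$, and let $J$ be the largest $j$ with $\Lambda_j\le n^{1/9}$. Divide the frequencies into the bands $S_0=[-\Lambda_0,\Lambda_0]$ and $S_j=\{t:\Lambda_{j-1}<|t|\le\Lambda_j\}$, $j\ge1$, and put
$$\hat a_j=\frac1{2\pi}\int_{S_j}\hat c(t)dt.$$
Let $\hat\jmath$ be the largest $j\in\{1,\ldots,J\}$ such that
$$\hat a_j>\frac{10}{n}\sqrt{|\hat a_0|\,\Lambda_j\log n},\tag{5}$$
with $\hat\jmath=0$ if there is none. The proposed selector is
$$\hat h_\xi=\hat h(\Lambda_{\hat\jmath}).$$
It depends on neither $s$ nor $R$. Thresholds of this size are standard in adaptive estimation of quadratic functionals (Efromovich and Low 1996, Laurent 2005, Giné and Nickl 2008), following Lepski (1990). Here the important parameter is the lower limit $n^\xi$ of the search range.

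Write $\Delta_n(\hat h;s,R)=\sup_{f\in\mathcal F(s,R)}\Delta_n(\hat h,f)$, and define
$$\nu_n(s)=\Big(\frac{n^2}{\log n}\Big)^{1/(4s+1)},\qquad r_n(\xi,s)=n^{9\xi-1}+\sqrt n\,\big(\max\{n^\xi,\nu_n(s)\}\big)^{4-2s}.$$

**Theorem 2.** *Let $K$ be a bounded symmetric density with $k_4<\infty$, and let $1/15\le\xi<1/9$. For every $s>17/4$ and $R\ge1$ there is a constant $C$ such that, for all large $n$,*
$$\Delta_n(\hat h_\xi;s,R)\le C\,r_n(\xi,s).$$

*Remark* 3. We have $r_n(\xi,s)=n^{-\beta_\xi(s)+o(1)}$, where
$$\beta_\xi(s)=\min\Big\{1-9\xi,\ (2s-4)\max\Big(\xi,\frac2{4s+1}\Big)-\frac12\Big\}>0.$$
Thus each $\hat h_\xi$ is efficient uniformly on every $\mathcal F(s,R)$ with $s>17/4$.

# 4 Comparison with arbitrary selectors

The next theorem says that every selector, however it is constructed, is subject to the same trade-off as a Fourier selector whose search range starts at some frequency $\lambda_n$.

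**Theorem 3.** *Let $K$ be a bounded symmetric density with $k_4<\infty$. For every selector $\hat h$ there is a sequence $\lambda_n\in[n^{1/15},n^{1/9}]$, not depending on $s$, with the following property. For all $s>17/4$, $R\ge R_0(s)$ and $n\ge n_0$,*
$$\Delta_n(\hat h;s,R)\ge c\Big(\frac{\lambda_n^9}n+\sqrt n\,\mu_n(s)^{4-2s}\Big),$$
*where*
$$\mu_n(s)=\max\bigg\{\lambda_n,\ \Big(\frac{n^2}{\log(e+n^{2/(4s+1)}/\lambda_n)}\Big)^{1/(4s+1)}\bigg\}.$$
*The constant $R_0(s)$ depends only on $s$, and $c>0$ and $n_0$ depend only on $K,s,R$.*

Put $\xi(s)=\max\{1/15,\,3/(4s+10)\}$, so that $\beta(s)=1-9\xi(s)$.

**Corollary 1.** *Let $K$ be as above, $s,s_1>17/4$, $R\ge R_0(s)$ and $R_1\ge R_0(s_1)$.*

*a)* Best speed. *We have $\inf_{\hat h}\Delta_n(\hat h;s,R)\asymp n^{-\beta(s)}$, and $\hat h_{\xi(s)}$ attains this order.*

*b)* Price of adaptation. *If $\Delta_n(\hat h;s_1,R_1)=O(n^{-\beta(s_1)})$, then for some $c>0$ and all large $n$,*
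$$\Delta_n(\hat h;s,R)\ge c\,r_n(\xi(s_1),s).$$
*In particular, $\Delta_n(\hat h_\xi;s,R)\asymp r_n(\xi,s)$ for every $\xi\in[1/15,1/9)$.*

*c)* Completeness of the family. *For every selector $\hat h$ there is $\xi\in[1/15,1/9)$ such that, for all $s>17/4$ and $R\ge R_0(s)$ simultaneously,*
$$\liminf_{n\to\infty}\frac{-\log\Delta_n(\hat h;s,R)}{\log n}\le\beta_\xi(s).$$

For $s\le35/4$ we have $\beta_\xi(s)<\beta(s)$ whenever $\xi\ne\xi(s)$. Hence no selector attains the best speed at two different values in $(17/4,35/4]$. Table 1 illustrates the loss.

| | $s=5$ | $s=13/2$ | $s\ge35/4$ |
|---|---|---|---|
| $\xi=1/10$ | **1/10** | 1/10 | 1/10 |
| $\xi=1/12$ | 1/14 | **1/4** | 1/4 |
| $\xi=1/15$ | 1/14 | 1/6 | **2/5** |

Table 1: *The exponents $\beta_\xi(s)$, with the optimal values $\beta(s)$ in bold.*

*Remark* 4. The densities used to prove Theorem 3 are supported in a fixed interval and have bounded Hölder norm of order $s$. The lower bounds therefore also hold in the setting of Tenreiro (2011). They are worst-case bounds for the standardization in (1), and we make no claim about studentized statistics.

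# 5 Proofs

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $K,s,R$ and $\xi$. Statements hold for large $n$, uniformly in $f\in\mathcal F(s,R)$. For a real even function $w$, write
$$\Theta(w)=\frac1{2\pi}\int w|\phi|^2,\qquad \hat\Theta(w)=\frac1{2\pi}\int w\,\hat c .$$
Let $\|\cdot\|_{(q)}$ be the norm of the Sobolev space $H^q$, $q\in\mathbb R$. Summing (2) over dyadic bands gives $\|f\|_{(q)}\le C$ for each fixed $q<s$, and
$$\Theta(t^{2r}1_{\{|t|>\Lambda\}})\le C\Lambda^{2r-2s}\qquad(r=0,\ldots,4,\ \Lambda\ge1).$$
In particular $\|f\|_\infty$ and $\theta_0,\ldots,\theta_4$ are bounded, and $\theta_0\ge\theta_2^2/\theta_4\ge c$.

## 5.1 Auxiliary results

**Lemma 1.** *There is a constant $D$ such that $M$ has a unique minimizer $h_0$ and $D^{-1}\le n^{1/5}h_0\le D$. For $h\in I_n=[n^{-1/5}/(2D),\,2Dn^{-1/5}]$,*
$$|w_h(t)|\le C(1+t^4),\qquad |w_h(t)-k_2^2t^4|+|h\,\partial_hw_h(t)|\le Cn^{-2/5}(1+t^6).\tag{6}$$
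*Moreover, with $\alpha=k_4/(4k_2)$, for fixed $t$ and $h=h_n\in I_n$,*
$$h^{-2}\{w_h(t)-k_2^2t^4\}\to-k_2^2\alpha t^6,\qquad h^{-1}\partial_hw_h(t)\to-2k_2^2\alpha t^6.\tag{7}$$

**Proof:** The functions
$$A_1(u)=-\frac{\kappa'(u)}u=\int x^2K(x)\int_0^1\cos(yux)\,dy\,dx,$$
$$A_2(u)=\frac{2(1-\kappa(u))}{u^2}=2\int x^2K(x)\int_0^1(1-y)\cos(yux)\,dy\,dx$$
are even, and their derivatives of orders $0,1,2$ are bounded and continuous. The same holds for $A=A_1A_2$ and $B=2A_1\kappa$. Also $A(0)=k_2^2$ and $A''(0)=-k_2k_4/2$. Since
$$w_h(t)=t^4A(ht)+(nh^2)^{-1}t^2B(ht),$$
Taylor's formula gives (6) and (7) for any fixed $D$.

We have $(1-\kappa(u))^2\ge c\min(1,u^4)$ and $\min(1,u^4)\ge u^4-u^6$. By (3), $M(h)\ge c(\bar h^4\theta_2-\bar h^6\theta_3)-\theta_0/n$ for $h\ge\bar h=Dn^{-1/5}$. Also $M(h)\ge k_0Dn^{-4/5}-\theta_0/n$ for $h\le n^{-1/5}/D$. On the other hand, $M(n^{-1/5})\le(k_0+k_2^2\theta_2/4)n^{-4/5}$. For large $D$ the minimum is therefore attained, and only between these limits.

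By (6), on $I_n$,
$$Q(h)=k_2^2\theta_2+O(n^{-2/5}),\qquad hQ'(h)=O(n^{-2/5}).\tag{8}$$
Hence $h^5Q(h)$ is strictly increasing on $I_n$, and (4) has only one solution there. □

Let $w$ be real, even, bounded and zero outside $[-\Lambda,\Lambda]$, where $\Lambda\geq 1$. Put
$$G_w(x)=\frac1{2\pi}\int w(t)\cos(tx)dt,\qquad g_w=G_w*f,$$
$$\bar G_w(x,y)=G_w(x-y)-g_w(x)-g_w(y)+\Theta(w).$$
The Fourier transform of $g_w$ is $w\phi$. The statistic $\hat\Theta(w)$ is the U-statistic with kernel $G_w(x-y)$. Its Hoeffding decomposition is $\hat\Theta(w)=\Theta(w)+L(w)+U(w)$, where
$$L(w)=\frac2n\sum_i\{g_w(X_i)-\Theta(w)\},\qquad U(w)=\binom n2^{-1}\sum_{i<j}\bar G_w(X_i,X_j).$$
From $\|G_w\|_2^2\le\|w\|_\infty^2\Lambda/\pi$ and $\|G_w\|_\infty\le\|w\|_\infty\Lambda/\pi$ we get
$$\sup_x\mathrm E\bar G_w(x,X_1)^2\le C\|w\|_\infty^2\Lambda,\qquad\|\bar G_w\|_\infty\le C\|w\|_\infty\Lambda.\tag{9}$$

We use the following inequality, in the form given by Giné and Nickl (2008, proof of Lemma 2) with $\varepsilon=1$.

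**Proposition 1** (Houdré and Reynaud-Bouret 2003, Theorem 3.4)**.** *Let $H$ be bounded and symmetric with $\mathrm EH(x,X_1)=0$ for all $x$. Put $H_1^2=\binom n2\mathrm EH(X_1,X_2)^2$, $H_3^2=n\sup_x\mathrm EH(x,X_1)^2$ and*
$$H_2=n\sup\{\mathrm E[H(X_1,X_2)b_1(X_1)b_2(X_2)]:\ \mathrm Eb_1(X_1)^2\le1,\ \mathrm Eb_2(X_1)^2\le1\}.$$
*There is an absolute constant $C$ such that, for every $u>0$, with probability at least $1-6e^{-u}$,*
$$\Big|\sum_{i<j}H(X_i,X_j)\Big|\le2^{5/2}H_1u^{1/2}+C\big(H_2u+H_3u^{3/2}+\|H\|_\infty u^2\big).$$

**Lemma 2.** *Let $w$ be as above, with $n^{1/15}\le\Lambda\le n^{1/9}$. With probability at least $1-8/n$,*
$$|L(w)|\le C\sqrt{\Theta(w^2)\frac{\log n}n},\qquad|U(w)|\le\frac{5\|w\|_\infty}n\sqrt{\theta_0\Lambda\log n}.$$

**Proof:** We have $\mathrm Eg_w(X_1)^2\le\|f\|_\infty\Theta(w^2)$ and, by Cauchy–Schwarz, $\|g_w\|_\infty^2\le\Lambda\Theta(w^2)/\pi$. Bernstein's inequality gives the first bound with probability at least $1-2/n$.

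For the second, assume $\|w\|_\infty=1$ and apply Proposition 1 with $H=\bar G_w$ and $u=\log n$. The density of $X_1-X_2$ is at most $\theta_0$, so $H_1^2\le\binom n2\theta_0\Lambda/\pi$. Convolution with $G_w$ has norm at most one on $L_2$, so $H_2\le n\|f\|_\infty$. Together with (9), this yields
$$|U(w)|\le\frac8{\sqrt\pi}\sqrt{\frac{\theta_0\Lambda\log n}{n(n-1)}}+C\frac{\log n}n.$$
The result follows because $8/\sqrt\pi<5$ and $\Lambda\ge n^{1/15}$. □

**Lemma 3.** *With probability at least $1-8/n$, the following holds for all $\Lambda\le n^{1/9}$. If $d=\hat Q_\Lambda(h_0)/Q(h_0)-1$ satisfies $|d|\le n^{-2/5}$, then*
$$\Big|\frac{\hat h(\Lambda)}{h_0}-1+\frac d5\Big|\le C\big(n^{-2/5}|d|+n^{-6/5}\big).$$

**Proof:** Apply Lemma 2 to $w(t)=(1+t^6)1_{\{|t|\le n^{1/9}\}}$. Here $\Theta(w)\le C$, and $\|w\|_\infty$ and $\Theta(w^2)$ are at most $Cn^{2/3}$. So $\hat\Theta(w)\le C$ with the stated probability. Since $|\hat c|\le\hat c+2/(n-1)$, we also have $\int w|\hat c|\le C$. By (6),
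$$|\hat Q_\Lambda(h)-k_2^2\hat\theta_{2,\Lambda}|+|h\hat Q'_\Lambda(h)|\le Cn^{-2/5}\qquad(h\in I_n,\ \Lambda\le n^{1/9}).$$
If $|d|\le n^{-2/5}$, it follows that $k_2^2\hat\theta_{2,\Lambda}$ and $\hat Q_\Lambda(h)$, $h\in I_n$, equal $Q(h_0)(1+O(n^{-2/5}))$. Hence the three iterates lie in $I_n$, and $y_j=\log(\hat h^{(j)}/h_0)=O(n^{-2/5})$. By (4) and the mean value theorem,
$$y_{j+1}=-\tfrac15\log(1+d)+O(n^{-2/5}|y_j|).$$
Thus $y_2=O(|d|+n^{-4/5})$ and $y_3=-d/5+O(n^{-2/5}|d|+n^{-6/5})$. Exponentiating gives the claim. □

In the next lemma a degenerate term of variance at most $v$ costs $v$, rather than $\sqrt v$, provided it is nearly uncorrelated with the square of the linear term. Similar terms appear in the expansions of Nishiyama and Robinson (2000) and Cattaneo et al. (2023). The splitting of the sample in the proof is classical; see Callaert and Janssen (1978).

**Lemma 4.** *Let $\mathrm E\chi(X_1)=0$, $\mathrm E\chi(X_1)^2=1$ and $\mathrm E\chi(X_1)^4\le C_0$. Let $\psi$ be symmetric, and suppose that for some $v\le(\log n)^{-6}$ and all $x$,*
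$$\mathrm E\psi(x,X_1)=0,\qquad \mathrm E\psi(x,X_1)^2\le v/n^2,\qquad\|\psi\|_\infty^2\le v/n.$$
*Put $T=n^{-1/2}\sum_i\chi(X_i)$, $V=\sum_{i<j}\psi(X_i,X_j)$ and $\rho=n|\mathrm E[\psi(X_1,X_2)\chi(X_1)\chi(X_2)]|$. Then*
$$\sup_x|\mathrm P(T+V\le x)-\Phi(x)|\le C(n^{-1/2}+v+\rho),$$
*where $C$ depends only on $C_0$.*

**Proof:** Write $\psi_{ij}=\psi(X_i,X_j)$ and $V_k=\sum_{i\le k}\sum_{j>i}\psi_{ij}$ for $1\le k\le n$. We first show that
$$\mathrm EV_k^4\le C(vk/n)^2.\tag{10}$$
Regard each product in the expansion of $V_k^4$ as a multigraph with four edges. Its mean is zero if some vertex has degree one. There are at most $kn$ quadruple edges, each contributing at most $v^2/n^3$. The remaining graphs are two double edges, a triangle with one edge doubled, and a four-cycle. Each contributes at most $v^2/n^4$ in absolute value, because $\mathrm E|\psi(x,X_1)\psi(y,X_1)|\le v/n^2$ for all $x,y$. In each of them two edges cover all the vertices, so there are at most $C(kn)^2$ such terms. This proves (10).

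Let $\zeta_j=\exp(\mathrm it\chi(X_j)/\sqrt n)$. There is $c>0$ such that $|\mathrm E\zeta_1|\le e^{-t^2/(3n)}$ for $|t|\le c\sqrt n$. By Esseen's smoothing inequality and the classical estimate of $\mathrm Ee^{\mathrm itT}-e^{-t^2/2}$ (Feller 1971, Section XVI.5), it suffices to bound
$$\int_{|t|\le c\sqrt n}\big|\mathrm Ee^{\mathrm it(T+V)}-\mathrm Ee^{\mathrm itT}\big|\frac{dt}{|t|}.\tag{11}$$

Suppose $|t|\le\log n$. The $L_2(\mathrm P)$ norms of $\zeta_j-1$ and $\zeta_j-1-\mathrm it\chi(X_j)/\sqrt n$ are at most $|t|/\sqrt n$ and $Ct^2/n$. By degeneracy we may replace $\zeta_j$ by $\zeta_j-1$ whenever $j$ occurs in exactly one factor $\psi$. Therefore
$$|\mathrm E\psi_{12}\zeta_1\zeta_2|\le n^{-2}\min\{\sqrt v\,t^2,\ \rho t^2+C|t|^3n^{-1/2}\},$$
$$|\mathrm E\psi_{12}\psi_{13}\zeta_1\zeta_2\zeta_3|\le vt^2n^{-3},\qquad|\mathrm E\psi_{12}^2\zeta_1\zeta_2|\le vn^{-2}.$$
Since $|\mathrm E\zeta_1|^{n-4}\le e^{-t^2/4}$, summation gives
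$$|\mathrm EVe^{\mathrm itT}|\le C(\rho t^2+|t|^3n^{-1/2})e^{-t^2/4},\qquad|\mathrm EV^2e^{\mathrm itT}|\le Cv(1+t^4)e^{-t^2/4}.$$
Expand $e^{\mathrm itV}$ to second order. By (10), the remainder has mean modulus at most $C|t|^3v^{3/2}$. So this range contributes at most $C(\rho+n^{-1/2}+v+v^{3/2}\log^3n)$ to (11).

Suppose $\log n<|t|\le c\sqrt n$, and take $k=4+\lceil15n(\log n)/t^2\rceil\le n$. In $e^{\mathrm it(T+V-V_k)}e^{\mathrm itV_k}$, expand the last factor to second order. By (10), the remainder has mean modulus at most $C(v\log n)^{3/2}$. The variable $V-V_k$ does not involve $X_1,\ldots,X_k$, and each product of at most two $\psi_{ij}$ involves at most four of them. The polynomial part is therefore bounded by
$$(1+|t|n^2\|\psi\|_\infty)^2|\mathrm E\zeta_1|^{k-4}\le Cn^4n^{-5}.$$
Also $|\mathrm Ee^{\mathrm itT}|\le1/n$. This range contributes at most $C\{n^{-1}+(v\log n)^{3/2}\}\log n$. As $\sqrt v\log^3n\le1$, the lemma follows. □

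## 5.2 Proof of Theorem 1

Let $w=w_{h_0}$ and $w^\Lambda=w1_{[-\Lambda,\Lambda]}$. Take $\Lambda_*=n^{\xi_3}$ with $\max(\xi_2,1/15)<\xi_3<1/9$. Then
$$\hat Q_\Lambda(h_0)-Q(h_0)=L(w^{\Lambda_*})-L(w^{\Lambda_*}-w^\Lambda)+U(w^\Lambda)-\Theta(w-w^\Lambda).$$
Apply Lemma 2 with a union bound over the integers $\Lambda\in[C_1n^{\xi_1},C_2n^{\xi_2}]$. With probability tending to one, for all these $\Lambda$, the last three terms are bounded by
$$Cn^{-1/2}\Big(\Lambda^{4-s}\sqrt{\log n}+\sqrt{\Lambda_*^9(\log n)/n}+\sqrt n\Lambda^{4-2s}\Big)=o(n^{-1/2}).$$
By (6) and dominated convergence, $g_{w^{\Lambda_*}}\to k_2^2f^{(4)}$ in $L_2$. Hence $\sqrt nL(w^{\Lambda_*})$ converges in law to $N(0,4k_2^4\mathrm{Var}f^{(4)}(X_1))$. Now apply (8) and Lemma 3. □

## 5.3 Proof of Theorem 2

Write $r_n=r_n(\xi,s)$ and $\nu_n=\nu_n(s)$. Note that $r_n\ge n^{-2/5}$ and $\nu_n=o(n^{1/9})$.

*Step 1: the selected cut-off.* For $j\ge0$ put
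$$w_j=w_{h_0}1_{S_j},\qquad a_j=\Theta(1_{S_j}),\qquad\tau_j=n^{-1}\sqrt{\theta_0\Lambda_j\log n}.$$
We work on the event where the conclusion of Lemma 3 holds and that of Lemma 2 holds for $1_{S_j}$ and $w_j$, $0\le j\le J$. Its complement has probability $O(n^{-1}\log n)$.

On this event $\hat a_0=\theta_0+o(1)$, so the threshold in (5) lies between $9\tau_j$ and $11\tau_j$. Since $n^{-1}\log n=o(\tau_j)$, we also have $|\hat a_j-a_j|\le a_j/2+6\tau_j$. Thus $a_j>2\tau_j$ if (5) holds, and $a_j\le34\tau_j$ if it fails. Because $a_j\le C\Lambda_j^{-2s}$ for $j\ge1$, (5) can hold only if $\Lambda_j\le C_*\nu_n$, for a constant $C_*$.

Let $\bar\jmath$ be the largest $j$ with $\Lambda_j\le\max(\Lambda_0,C_*\nu_n)$. This index is deterministic, and $\hat\jmath\le\bar\jmath\le J$. Put $\bar\Lambda=\Lambda_{\bar\jmath}$, so that $\bar\Lambda\asymp\max(n^\xi,\nu_n)$, and put $\bar w=\sum_{j\le\bar\jmath}w_j$. Then
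$$\hat Q_{\Lambda_{\hat\jmath}}(h_0)-Q(h_0)=L(\bar w)+U(w_0)+\mathcal R,\tag{12}$$
where
$$\mathcal R=\sum_{1\le j\le\hat\jmath}U(w_j)-\sum_{\hat\jmath<j\le\bar\jmath}\{L(w_j)+\Theta(w_j)\}-\sum_{j>\bar\jmath}\Theta(w_j).$$
The last sum is $O(\bar\Lambda^{4-2s})$. Each term of the first two sums is $O(\Lambda_j^4\tau_j)$, by Lemma 2 and, in the second sum, the bound $a_j\le34\tau_j$. These two sums are empty unless $\bar\jmath\ge1$. In that case $\bar\Lambda\le C_*\nu_n$, so $\tau_{\bar\jmath}\le C\bar\Lambda^{-2s}$. Summing the geometric series gives
$$\sqrt n|\mathcal R|\le C\sqrt n\,\bar\Lambda^{4-2s}\le Cr_n.\tag{13}$$
By Lemma 2, the right side of (12) is $O(n^{-1/2}\log^{3/2}n)$. So the condition on $d$ in Lemma 3 holds.

*Step 2: the variance of the linear term.* Let $g=g_{\bar w}$, and fix $q$ with $\max(1/4,\,s-17/4)<q<s-4$. By (6), $\|g\|_{(q)}\le C$. The embedding $H^q\subset L_4$ gives $\mathrm Eg(X_1)^4\le C$. Since $\int(1+|t|)^q|\phi(t)|dt\le C$, Young's inequality shows that multiplication by $f$ has norm at most $C$ on $H^q$.

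As $\bar\Lambda\le n^{1/9}$,
$$\bar\Lambda^{-2q}\le\bar\Lambda^{9/2}\bar\Lambda^{4-2s}\le Cr_n.\tag{14}$$
Using (6) again,
$$\begin{aligned}\|g-k_2^2f^{(4)}\|_{(-q)}&\le\|f\|_{(q+4)}\sup_t\frac{|\bar w(t)-k_2^2t^4|}{(1+t^2)^{q+2}}\\&\le C\{n^{-2/5}(1+\bar\Lambda^{2-2q})+\bar\Lambda^{-2q}\}\le Cr_n.\end{aligned}$$
Pair $g-k_2^2f^{(4)}$ with $f$ and with $(g+k_2^2f^{(4)})f$, both bounded in $H^q$. This shows that the first two moments of $g(X_1)$ differ from those of $k_2^2f^{(4)}(X_1)$ by $O(r_n)$. Let $\sigma_g$ be the standard deviation of $g(X_1)$. By (8) and the lower bounds on $\theta_2$ and $\sigma(f)$,
$$2\sigma_g=5Q(h_0)\sigma(f)(1+O(r_n))\ge c.\tag{15}$$

*Step 3: normal approximation.* We have $\sqrt n\{L(\bar w)+U(w_0)\}/(2\sigma_g)=T+V$ in the notation of Lemma 4, with
$$\chi=\frac{g-\mathrm Eg(X_1)}{\sigma_g},\qquad\psi=\frac{\bar G_{w_0}}{\sigma_g\sqrt n\,(n-1)}.$$
By (9), the hypotheses hold with $v=C\Lambda_0^9/n=Cn^{9\xi-1}$. Let $\phi_\chi$ be the Fourier transform of $\chi f$. Since $\chi$ is centred and $\|\chi f\|_{(q)}\le C$,
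$$\rho\le\frac C{\sqrt n}\int|w_0||\phi_\chi|^2\le\frac C{\sqrt n}(1+\bar\Lambda^{4-2q})\le Cr_n,$$
where we used (14) and $\bar\Lambda^4\le\sqrt n$. So the distribution function of $Z'=-(T+V)$ is within $Cr_n$ of $\Phi$.

Put $Z=\sqrt n(\hat h_\xi/h_0-1)/\sigma(f)$. On the event of Step 1, Lemma 3, (12), (13) and (15) give $|Z-Z'|\le b(1+|Z'|)$ with $b=Cr_n\le1/4$. On that event,
$$Z'\le x-2b(1+|x|)\ \Longrightarrow\ Z\le x\ \Longrightarrow\ Z'\le x+2b(1+|x|).$$
Since $\sup_x|\Phi(x\pm2b(1+|x|))-\Phi(x)|\le Cb$, the theorem follows. □

## 5.4 Proof of Theorem 3

A selector with small $\Delta_n$ at two nearby smooth densities yields a test that is almost most powerful. That test must nearly coincide with the likelihood ratio test, so it can hardly react to a rough perturbation that moves $h_0$. The use of the Neyman–Pearson lemma to bound the distribution of estimators goes back to Pfanzagl (see Pfanzagl 1985). The perturbations are of the type used by Bickel and Ritov (1988) and Hall and Marron (1991).

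*Step 1: the base density.* Let $f_*$ be a compactly supported $C^\infty$ density equal to a constant $c_0>0$ on $[0,3]$. Let $\zeta\ne0$ be a $C^\infty$ function supported in $(2,3)$. For large $\omega$,
$$f_0(x)=f_*(x)+\omega^{-2}\frac d{dx}\{\zeta(x)\sin\omega x\}$$
is a density. In this subsection $\theta_2$ and $\theta_3$ refer to $f_0$. For $X\sim f_0$ put
$$v_{44}=\mathrm{Var}f_0^{(4)}(X),\qquad v_{46}=\mathrm{Cov}\big(f_0^{(4)}(X),f_0^{(6)}(X)\big).$$
On $(2,3)$ we have $f_0^{(r)}(x)=\omega^{r-1}\zeta(x)\cos^{(r)}(\omega x)+O(\omega^{r-2})$ for $r\ge1$. With $b_0=\|\zeta\|_2^2/2$, it follows that as $\omega\to\infty$,
$$\theta_2\sim b_0\omega^2,\quad\theta_3\sim b_0\omega^4,\quad v_{44}\sim c_0b_0\omega^6,\quad v_{46}\sim-c_0b_0\omega^8.$$
We can therefore fix $\omega$ so that
$$\Gamma=\frac{v_{46}}{v_{44}}+\frac{7\theta_3}{5\theta_2}>0.$$

Let $h=h_0(f_0)$ and $\mathcal A=\{\hat h>h\}$. For $f\in\mathcal F(s,R)$,
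$$|\mathrm P_f(\mathcal A)-\Phi(z(f))|\le\Delta_n(\hat h,f),\qquad z(f)=\frac{\sqrt n}{\sigma(f)}\Big(1-\frac h{h_0(f)}\Big).\tag{16}$$
Write $Q_f$ for the function $Q$ of the density $f$. By (4), $h_0(f)^5Q_f(h_0(f))=h^5Q_{f_0}(h)$. The mean value theorem in the variable $\log h$ gives
$$\log\frac{h_0(f)}h=-\frac{\log\{Q_f(h)/Q_{f_0}(h)\}}{5+\tilde hQ_f'(\tilde h)/Q_f(\tilde h)}\tag{17}$$
for some $\tilde h$ between $h$ and $h_0(f)$. By (8), the denominator tends to 5.

*Step 2: a smooth perturbation.* Put
$$\gamma=-\frac{f_0^{(4)}-\theta_2}{\sqrt{v_{44}}},\qquad f_1=f_0\Big(1+\frac\gamma{\sqrt n}\Big).$$
The function $\gamma$ is bounded, is constant on $[0,1]$, and has mean zero and variance one under $f_0$. For every $s$, both $f_0$ and $f_1$ belong to $\mathcal F(s,R)$ when $R$ and $n$ are large. Also $\sigma(f_1)=\sigma(f_0)+O(n^{-1/2})$.

We have $\int f_0^{(4)}\gamma f_0=-\sqrt{v_{44}}$ and $-\int f_0^{(6)}\gamma f_0=v_{46}/\sqrt{v_{44}}$. Using (6), (7), dominated convergence and $n^{-1/2}=o(h^2)$, we obtain
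$$Q_{f_0}(h)=k_2^2\theta_2\{1-\alpha h^2\theta_3/\theta_2+o(h^2)\},$$
$$Q_{f_1}(h)-Q_{f_0}(h)=-2k_2^2\sqrt{v_{44}/n}\,\{1+\alpha h^2v_{46}/v_{44}+o(h^2)\}.$$
Hence $\tilde h/h\to1$ in (17) with $f=f_1$, and by (7) the denominator there equals $5-2\alpha h^2\theta_3/\theta_2+o(h^2)$. Since $\sigma(f_0)=2\sqrt{v_{44}}/(5\theta_2)$,
$$z(f_1)=1+\alpha\Gamma h^2+o(h^2)\ge1+cn^{-2/5}.\tag{18}$$

Define
$$\eta_n=\max\{\Delta_n(\hat h,f_0),\Delta_n(\hat h,f_1)\},\qquad\lambda_n=\max\{n^{1/15},(n\eta_n)^{1/9}\}.$$
Then $\lambda_n\in[n^{1/15},n^{1/9}]$, and it does not depend on $s$. For the finitely many $n$ at which these quantities are undefined, take $\lambda_n=n^{1/15}$.

*Step 3: the test $\mathcal A$ is almost most powerful.* Under a probability $\mathrm P$, let $Y_1,\ldots,Y_n$ have density $f_0$ and let $Z_1,\ldots,Z_n$ be uniform on $[0,1]$, all independent. Put $X_i=Z_i$ if $Y_i\in[0,1]$, and $X_i=Y_i$ otherwise. Let
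$$\mathcal L=\prod_{i=1}^n\big(1+\gamma(Y_i)/\sqrt n\big).$$
Both $f_0$ and $f_1$ are constant on $[0,1]$. So the $X_i$ form a sample from $f_0$ under $\mathrm P$, and from $f_1$ under $\mathrm P_1=\mathcal L\cdot\mathrm P$.

By the classical Berry–Esseen theorem, the distribution function of $\log\mathcal L$ is within $Cn^{-1/2}$ of that of $N(-1/2,1)$ under $\mathrm P$, and of that of $N(1/2,1)$ under $\mathrm P_1$. Put $\ell=e^{-1/2}$ and $\mathcal A^*=\{\mathcal L>\ell\}$. Then $\mathrm P(\mathcal A^*)=1/2+O(n^{-1/2})$, $\mathrm P_1(\mathcal A^*)=\Phi(1)+O(n^{-1/2})$, and
$$\mathrm P(|\mathcal L-\ell|\le y)\le C(y+n^{-1/2})\qquad(y\ge0).\tag{19}$$
Let $\mathcal D$ be the symmetric difference of $\mathcal A$ and $\mathcal A^*$. By (16), (18) and $z(f_0)=0$,
$$\begin{aligned}0\le\mathrm E\big[|\mathcal L-\ell|1_{\mathcal D}\big]&=\mathrm P_1(\mathcal A^*)-\mathrm P_1(\mathcal A)-\ell\{\mathrm P(\mathcal A^*)-\mathrm P(\mathcal A)\}\\&\le\Phi(1)-\Phi(z(f_1))+2\eta_n+Cn^{-1/2}\\&\le2\eta_n-cn^{-2/5}.\end{aligned}\tag{20}$$
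Thus $\eta_n\ge cn^{-2/5}$. Writing $\Delta=\Delta_n(\hat h;s,R)$, we conclude that
$$\Delta\ge\eta_n\ge c\lambda_n^9/n.\tag{21}$$

Now let $W$ be a nonconstant function of $Z_1,\ldots,Z_n$ with mean one and finite standard deviation $\sigma_W$. It is independent of $\mathcal L$, so $\mathrm E[1_{\mathcal A^*}(W-1)]=0$. For any $b>0$,
$$|W-1|1_{\mathcal D}\le b^{-1}|\mathcal L-\ell|1_{\mathcal D}+|W-1|1_{\{|\mathcal L-\ell|\le b|W-1|\}}.$$
By (19), (20) and independence, the right side has mean at most $2\eta_n/b+Cb\sigma_W^2+C\sigma_Wn^{-1/2}$. Taking $b=\sqrt{\eta_n}/\sigma_W$ gives
$$|\mathrm E[1_{\mathcal A}W]-\mathrm P(\mathcal A)|\le C\sigma_W\sqrt{\eta_n}\le C\sigma_W\lambda_n^{9/2}n^{-1/2}.\tag{22}$$

*Step 4: rough perturbations.* Fix a $C^\infty$ function $\varphi\ne0$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Let $m$ be an integer with $\mu_n(s)\le m\le n^{1/6}$. The constants below do not depend on $m$. For $\varepsilon\in\{-1,1\}^m$ put
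$$p_\varepsilon(x)=m^{-s}\sum_{j=1}^m\varepsilon_j\varphi(mx-j+1),\qquad f_\varepsilon=f_0+c_0p_\varepsilon.$$
Each $f_\varepsilon$ is a density, and $\|p_\varepsilon^{(r)}\|_2=m^{r-s}\|\varphi^{(r)}\|_2$. Using this identity with $r=0$ for $\Lambda\le m$, and with $r=\lceil s\rceil$ for $\Lambda>m$, shows that $f_\varepsilon$ satisfies (2) with a constant depending only on $s$. Also $f_\varepsilon\to f_0$ in $H^4$, uniformly in $m$ and $\varepsilon$. We can therefore choose $R_0(s)$ so that $f_0$, $f_1$ and all $f_\varepsilon$ lie in $\mathcal F(s,R_0(s))$ for large $n$.

Since $f_0''=0$ on $[0,1]$, we have $\|f_\varepsilon''\|_2^2-\theta_2=c_0^2\|\varphi''\|_2^2m^{4-2s}$. By (6) and the smoothness of $f_0$,
$$Q_{f_\varepsilon}(h)-Q_{f_0}(h)=k_2^2c_0^2\|\varphi''\|_2^2\,m^{4-2s}+O\big(n^{-2/5}(m^{6-2s}+m^{-s})\big).$$
Here $n^{-2/5}m^2\le n^{-1/15}$. As $m\ge n^{1/15}$, also
$$2n^{-2/5}m^{-s}\le n^{-1}+n^{1/5}m^{-2s}\le n^{-1}+n^{-1/15}m^{4-2s}.$$
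Put $\delta=\sqrt n\,m^{4-2s}$. It tends to zero, because $m\ge\mu_n(s)\ge\nu_n(s)$ and $s>17/4$. From (17) we get $z(f_\varepsilon)\le-c\delta+Cn^{-1/2}$. By (16),
$$\mathrm P_{f_\varepsilon}(\mathcal A)\le\tfrac12-c\delta+Cn^{-1/2}+\Delta.\tag{23}$$

Take
$$W=2^{-m}\sum_\varepsilon\prod_{i=1}^n\big(1+p_\varepsilon(Z_i)\big).$$
Then $\mathrm EW=1$, and $\mathrm E[1_{\mathcal A}W]$ is the average of the $\mathrm P_{f_\varepsilon}(\mathcal A)$. With $u=nm^{-2s-1/2}$,
$$\mathrm EW^2=4^{-m}\sum_{\varepsilon,\varepsilon'}\Big(1+\int p_\varepsilon p_{\varepsilon'}\Big)^n\le\{\cosh(nm^{-2s-1})\}^m\le e^{u^2/2}.$$
Hence $\sigma_W\le ue^{u^2/4}$. Combine (22) and (23) with $\mathrm P(\mathcal A)\ge1/2-\Delta$, and use (21) to absorb the term $Cn^{-1/2}$. This gives
$$c\delta\le3\Delta+C\delta\,e^{u^2/4}(\lambda_n/m)^{9/2}.\tag{24}$$

Finally, let $m=\lceil D_1\mu_n(s)\rceil$ for a constant $D_1\ge1$. This is admissible for large $n$, since $\mu_n(s)\le n^{1/9}$. With $x=n^{2/(4s+1)}/\lambda_n$, we have $u^2\le\log(e+x)$ and
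$$\frac m{\lambda_n}\ge D_1\max\big\{1,\ x(\log(e+x))^{-1/(4s+1)}\big\}\ge cD_1(e+x)^{1/2}.$$
The last term of (24) is thus at most $CD_1^{-9/2}\delta$. For large enough $D_1$ we obtain $\Delta\ge c\sqrt n\,\mu_n(s)^{4-2s}$. Together with (21), this proves the theorem. □

## 5.5 Proof of Corollary 1

We use three facts. First, $\mu_n(s)\le\max\{\lambda_n,n^{2/(4s+1)}\}$. Second, $2/(4s+1)<3/(4s+10)$ for $s>17/4$. Third, at $\lambda=n^{3/(4s+10)}$ both $\lambda^9/n$ and $\sqrt n\lambda^{4-2s}$ equal $n^{-(4s-17)/(4s+10)}$.

a) The first term in Theorem 3 is always at least $n^{-2/5}$. If $\lambda_n\ge n^{3/(4s+10)}$, it is also at least $n^{-(4s-17)/(4s+10)}$. Otherwise the second term has this lower bound. The upper bound follows from Theorem 2, because $r_n(\xi(s),s)\le2n^{-\beta(s)}$.

b) Let $\xi=\xi(s_1)$. The first term of Theorem 3 at $s_1$ gives $\lambda_n\le Cn^\xi$. We also have $\lambda_n\ge cn^\xi$. This is automatic if $\xi=1/15$. Otherwise the second term gives $\mu_n(s_1)\ge cn^\xi$, while $n^{2/(4s_1+1)}=o(n^\xi)$.

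It follows that $\mu_n(s)\le C\max\{n^\xi,\nu_n(s)\}$ for any $s$. This is immediate when $\xi\ge2/(4s+1)$. When $\xi<2/(4s+1)$, the logarithm in $\mu_n(s)$ is at least $c\log n$. Theorem 3 at $s$ now gives the inequality. For the last assertion, note that every $\xi\in[1/15,1/9)$ equals $\xi(s_1)$ for some $s_1>17/4$, and use part a) and Theorem 2.

c) Along some subsequence, $\log\lambda_n/\log n\to\xi\in[1/15,1/9]$. If $\xi<1/9$, Theorem 3 gives $\Delta_n(\hat h;s,R)\ge n^{-\beta_\xi(s)+o(1)}$ along that subsequence, for every $s$. If $\xi=1/9$, the lower limit in c) is zero, and any $\xi\in[1/15,1/9)$ will do. □
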